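\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sign}{\operatorname{sign}}
\newtheorem{problem}{Problem}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Recovery of Coherent Data\\ up to the Information Limit of the Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-Rank Representation (LRR) restores a grossly corrupted $m\times n$ matrix whose columns lie in the span of a given dictionary of rank $r$. The guarantee of \citet{LiuLi} needs $r\lesssim\min(m,n)/(\mu_1\log\max(m,n))$, where $\mu_1$ is the coherence of the dictionary, and a corruption rate below $1/2$. We remove both $\mu_1$ and $n$ from the rank condition. For every dictionary in general position, however coherent, a polynomial-time algorithm handles $r\lesssim m/\log m$ and exponentially many columns. The corruption rate may be any constant below $1$ for random signs, and any constant below $1/2$ for adversarial values. More generally, for each dictionary whose rows have matroid strength at least $C\log m$, we determine the largest recoverable $\log n$ up to a factor that tends to $1$ as $C$ grows. The algorithm attains this limit, and no estimator can pass it on the same dictionary. We also show that a single LRR program cannot reach the limit, whatever its parameter and row weights.
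\end{abstract}

\section{Introduction}
High-dimensional data often lie in a low-dimensional subspace and also contain entries that are grossly wrong. Robust PCA \citep{CLMW} separates the two components when the low-rank one is incoherent. Clustered data need not be incoherent, and this led \citet{LiuLi} to study recovery with the help of a dictionary.

\begin{problem}[Recovery with a Dictionary]
We are given $A\in\R^{m\times d}$ of rank $r$ and $X=L_0+S_0\in\R^{m\times n}$. The columns of $L_0$ lie in the column space of $A$. The nonzero entries of $S_0$ have random locations and arbitrary magnitudes. When can $L_0$ be found exactly, and when can this be done in polynomial time?
\end{problem}

Their method is the LRR program of \citet{LRR}, which is the case $D=\mathtt I$ of
\begin{equation}\label{eq:lrr}
\min_{Z,S}\ \|Z\|_*+\lambda\|DS\|_1\quad\text{s.t.}\quad X=AZ+S .
\end{equation}
Here $D$ is a positive diagonal matrix of row weights. For errors with random signs and density $\rho$, their main theorem gives exact recovery with high probability when
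\begin{equation}\label{eq:old}
r\le\frac{\epsilon^2\min(m,n)}{c_a\,\mu_1(A)\log\max(m,n)}\qquad\text{and}\qquad\rho\le\tfrac12-\epsilon ,
\end{equation}
where $c_a$ is a numerical constant. The coherence of the row space of $L_0$ has disappeared, but the coherence $\mu_1(A)$ of the dictionary remains. They leave its removal open, and suggest that the logarithm in \eqref{eq:old} cannot be improved.

Coherence assumptions persist in the journal version \citep{LLL} and in the theory with dictionaries on both sides \citep{CHD}. Rates close to $1$ are known for incoherent robust PCA \citep{Ganesh}. For suitable random dictionaries one can have such rates together with rank proportional to $m$ \citep{GL}. The closest work on arbitrary dictionaries concerns $\ell_1$ regression. \citet{DPT} rescale the rows and recover one column from $\tilde O(r^3)$ i.i.d.\ rows in general position. Combining such a rescaling with the $\ell_1$ sampling bounds of \citet{Tal} and \citet{CP} leads, for independent errors, to the better condition $m\gtrsim r\log(mn)$. We take this as the benchmark, and we show that no analysis of \eqref{eq:lrr} can remove its factor $\log n$. Our contributions are as follows.
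\begin{itemize}
\item[$\diamond$] We replace the rank condition in \eqref{eq:old} by one that involves neither coherence nor $n$. For dictionaries in general position, $m\gtrsim r\log m+\log n$ suffices. The gain over the benchmark is unbounded when $\log n\gg\log m$ and $r$ grows.
\item[$\diamond$] For each dictionary that meets our condition, we locate the recovery threshold in $n$ and attain it in polynomial time. The lower bound holds for that same dictionary, rather than for a worst-case one.
\item[$\diamond$] We allow every rate below $1$ with random signs, and we do not need the errors to be independent. The tool is a dimension-free comparison with logistic variables (Lemma~\ref{lem:logistic}).
\end{itemize}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} states the results and the algorithm, and Section~\ref{sec:proof} proves the main theorem. Section~\ref{sec:examples} gives examples on which \eqref{eq:lrr} fails, and Section~\ref{sec:con} lists open questions.

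\section{Summary of Main Notations}\label{sec:notation}
Throughout, $m\ge2$, $r=\rank A\ge1$, and $W\subset\R^m$ is the column space of the fixed matrix $A$. For $R\subset[m]=\{1,\dots,m\}$, we write $A_R$ and $x_R$ for the restrictions to the rows in $R$. The number of nonzero entries of $x$ is $\|x\|_0$, and $(a)_\pm=\max(\pm a,0)$. For a vector $\xi$ and an index set $J$, we put $\xi(J)=\sum_{a\in J}\xi_a$.

For a matrix $M$, the norms $\|M\|_1$ and $\|M\|_\infty$ are entrywise, $\|M\|$ is the operator norm, $\|M\|_*$ is the nuclear norm, and $M^+$ is the pseudoinverse. The \emph{leverage scores} of $M$ are the diagonal entries of the orthogonal projector onto its column space. The largest of them is $\tau(M)$, so that $\mu_1(A)=m\tau(A)/r$. We say that $A$ is in \emph{general position} if any $r$ of its rows are linearly independent.

Logarithms are natural. With the error parameter $p\in(0,\frac12)$ we associate
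\[
\theta=1-2p,\qquad
\beta=\frac12\log\frac1{4p(1-p)}\ \ge\ \frac{\theta^2}{2},\qquad
\kappa_0=\big\lceil 2^{14}\theta^{-4}\log m\big\rceil .
\]
Numerical constants have not been optimized.

\section{On Recovery without Coherence}\label{sec:main}
\subsection{Strength, Distance and Their Properties}
Two classical quantities, from matroid theory and coding theory, take the place of coherence.

\begin{defn}
The \emph{strength} and the \emph{distance} of $A$ are
\[
\kappa(A)=\min_{T:\ \rank A_{T^c}<r}\ \frac{|T|}{r-\rank A_{T^c}},
\qquad
\Delta(A)=\min_{x\in W\setminus\{0\}}\|x\|_0 .
\]
\end{defn}

The vectors of $W$ supported on $T$ form a space of dimension $r-\rank A_{T^c}$. Hence every $j$-dimensional subspace of $W$ is nonzero on at least $j\kappa(A)$ coordinates. The same dimension is at most the sum of the leverage scores in $T$. These two remarks give
\begin{equation}\label{eq:chain}
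\frac{m}{\mu_1(A)\,r}\ \le\ \kappa(A)\ \le\ \Delta(A).
\end{equation}

Both inequalities can be very loose. In general position, $\kappa(A)=m/r$ and $\Delta(A)=m-r+1$. Multiplying one row by a large number leaves these values unchanged and drives the left side of \eqref{eq:chain} to $1$.

Clustered rows, the case left open by \citet{LiuLi}, are also easy to describe. Suppose that the clusters span independent subspaces, and that cluster $c$ has $m_c$ rows in general position in dimension $r_c$. Then $\kappa(A)=\min_c m_c/r_c$ and $\Delta(A)=\min_c(m_c-r_c+1)$.

\subsection{Avoiding $\mu_1$ and $\log n$}
We use the following error model.

\begin{defn}
A random matrix $S_0$ is \emph{$p$-spread} if, for every column $j$, every $T\subset[m]$ and every $\sigma\in\{\pm1\}^T$,
\[
\Pr\big(\sign[S_0]_{ij}=\sigma_i\text{ for all }i\in T\big)\le p^{|T|}.
\]
\end{defn}

Suppose that the support is Bernoulli with density $\rho$, or uniform of size $\rho mn$. With independent symmetric signs, as in \citet{LiuLi}, the matrix is $(\rho/2)$-spread. If an adversary sees the support and then chooses the values, it is $\rho$-spread. The condition $p<\frac12$ therefore allows every $\rho<1$ in the first model and every $\rho<\frac12$ in the second.

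\medskip\noindent\textbf{Main Result:} Once the strength exceeds a multiple of $\log m$, the distance alone decides how many columns can be recovered.

\begin{theorem}\label{thm:main}
Let $0<p<\frac12$, and let $A$ be any dictionary with
\begin{equation}\label{eq:new}
\kappa(A)\ge16\kappa_0 .
\end{equation}
Put $\eta=9\log m/(\beta\kappa(A))$, so that $\eta<10^{-4}$.
\begin{enumerate}
\item[(a)] Let $S_0$ be $p$-spread and let the columns of $L_0$ lie in $W$. For any $\delta\in(0,1)$ and $\gamma\in[8\kappa_0/\kappa(A),\frac12]$, Algorithm~\ref{alg} returns $L_0$ with probability at least
\[
1-\delta-n\,e^{-(1-\eta)\beta\Delta(A)} .
\]
On rational inputs its running time is at most $n\log(2n/\delta)\,(2n/\delta)^{24\gamma/\theta^2}$ times a polynomial in $m$, $d$ and the bit length of the entries.
\item[(b)] For every estimator, efficient or not, there are a matrix $L_0$ with columns in $W$ and a $p$-spread $S_0$ on which the estimator returns $L_0$ with probability at most
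\[
\exp\big(-\sqrt p\;n\,e^{-(1+\eta)\beta\Delta(A)}\big).
\]
The entries of $S_0$ can be taken independent, either with density $2p$ and symmetric signs, or with density $p$ and fixed signs.
\end{enumerate}
\end{theorem}

Fix $p$ and let $\kappa(A)/\log m\to\infty$. Then $\eta\to0$, and recovery has a sharp threshold at
\[
\log n=\frac{\Delta(A)}2\,\log\frac1{4p(1-p)} .
\]
In this regime we may let $\gamma\to0$, so the running time depends on $n$ as $n^{1+o(1)}$.

For a dictionary in general position, the theorem gives failure probability at most $\delta+e^{-0.009\beta m}$ whenever
\begin{equation}\label{eq:generic}
r\le\frac{m}{16\kappa_0}\asymp\frac{\theta^4m}{\log m}\qquad\text{and}\qquad\log n\le0.99\,\beta m .
\end{equation}

The theorem also covers the range \eqref{eq:old}. There one may take $p=\frac14$, and \eqref{eq:chain} gives $\Delta(A)\ge\kappa(A)\ge4c_a\log\max(m,n)$. For a suitable $c_a$, this implies \eqref{eq:new} and allows failure probability $\max(m,n)^{-10}$. In that range a single convex program is enough, as the next by-product of our proof shows (Appendix~\ref{app:single}).

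\begin{theorem}[A Single Program]\label{thm:single}
Let $0<p<\frac12$, let $S_0$ be $p$-spread, and let the columns of $L_0$ lie in $W$. Let $U\Sigma V^T$ be the skinny SVD of $A^+L_0$, and fix a positive diagonal $D$. With probability at least
\[
1-2mn\exp\Big(-\frac{\theta^4}{2048\,\tau(DA)}\Big),
\]
the pair $(A^+L_0,S_0)$ is the unique solution of \eqref{eq:lrr} for every $\lambda>\frac4\theta\|((DA)^T)^+UV^T\|_\infty$, and in particular for every $\lambda>\frac4\theta\|(DA)^+\|$. There is always a $D$ with $\tau(DA)\le2/\kappa(A)$.
\end{theorem}

For independent errors this is essentially the benchmark of the introduction, and Talagrand's argument then gives $\theta^2$ in place of $\theta^4$. What Theorem~\ref{thm:single} adds is that the errors may be dependent.

\subsection{An Algorithm for Matrix Recovery}
As in random sample consensus \citep{FB}, we fit many random subsets of the rows. Unlike that method, we do not wait for a subset that is free of errors, which would take $e^{\Omega(r)}$ draws. Each subset is reweighted and decoded by $\ell_1$ regression, the large-$\lambda$ form of \eqref{eq:lrr}.

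Candidates are compared by a majority test. Given an observed column $b$, we say that $x$ \emph{beats} $x'$ if
\[
\#\{i:(b_i-x_i)(x_i'-x_i)>0\}<\tfrac12\|x'-x\|_0 .
\]
Two vectors cannot beat each other, because $(b_i-x_i)(x'_i-x_i)+(b_i-x_i')(x_i-x_i')=(x_i'-x_i)^2$.

\begin{algorithm}[h]
\caption{Matrix Recovery by Resampling and Reweighting}\label{alg}
\textbf{input:} $X$, $A$, $p$, $\delta$, $\gamma$. Put $s=\log(2n/\delta)$, $t=8s/\theta^2$ and $N=\lceil4se^{2\gamma t}\rceil$.

Give each column $b$ of $X$ an empty list, and run Steps 1--4 for $N$ independent rounds.
\begin{enumerate}
\item Draw $Q\subset[m]$ by keeping each row independently with probability $\gamma$.
\item Find $R\subset Q$ that minimizes $\kappa_0\rank A_R-|R|$, and put $k=r-\rank A_R$. If $k>4\gamma t/\kappa_0$, discard the round.
\item Compute $D$ with $\tau(DA_R)\le2/\kappa_0$ by Lemma~\ref{lem:weights}. For each $b$, find a minimizer $z$ of $\|D(b_R-A_Rz)\|_1$ and put $\hat x=A_Rz$. (If $\rank A_R=0$, take $D=\mathtt I$ and $\hat x=0$.)
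\item For each $b$ and each set $K$ of $k$ rows with $\rank A_{R\cup K}=r$, add to the list of $b$ the unique $x\in W$ with $x_R=\hat x$ and $x_K=b_K$.
\end{enumerate}
\textbf{output:} For each column, scan its list, replacing the current vector whenever the next one beats it. Return the last vector kept (zero if the list is empty).
\end{algorithm}

All ties are broken by fixed rules, so $R$ and $D$ are functions of $Q$ alone.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
A single round may fail on a given column with probability $m^{-O(1)}$, which can be far larger than $1/n$. All rounds see the same errors, so their failures are not independent. We must show that an error pattern which defeats nearly every round is very rare. To do so, we condition on the event that the pattern is of this kind, and show that the effect of the conditioning can be confined to a few rows. A round that avoids these rows faces dependent errors, which the logistic comparison controls.

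\subsection{Settings and Some Basic Lemmas}
We use three published results.
\begin{itemize}
\item[(F1)] \emph{Contraction} \citep[inequality (4.20)]{LT}. Let $\varepsilon_i$ be independent random signs, $\mathcal T$ a bounded set of vectors, $\Phi$ convex and increasing, and $\varphi$ $1$-Lipschitz with $\varphi(0)=0$. Then
$\E\,\Phi(\sup_{v\in\mathcal T}\sum_i\varepsilon_i\varphi(v_i))\le\E\,\Phi(\sup_{v\in\mathcal T}\sum_i\varepsilon_iv_i)$.
\item[(F2)] \emph{Matrix Chernoff bound} \citep[Theorem 1.1]{Tropp}. Let $M_i$ be independent positive semidefinite $r\times r$ matrices with $\|M_i\|\le\tau$ and $\sum_i\E M_i=\gamma\mathtt I$. Then $\Pr(\lambda_{\min}(\sum_iM_i)\le\gamma/2)\le re^{-\gamma/(8\tau)}$.
\item[(F3)] An integer-valued submodular function can be minimized in polynomial time \citep{GLS}. This applies to the function in Step 2.
\end{itemize}

Fix one column $b=x^*+y$, where $x^*$ is the column of $L_0$ and $y$ is the column of $S_0$. Its \emph{pattern} $\omega\in\{0,1\}^{[m]\times\{+,-\}}$ is defined by $\omega_{i,+}=1\{y_i>0\}$ and $\omega_{i,-}=1\{y_i<0\}$.

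For every $J\subset[m]\times\{+,-\}$, the pattern equals $1$ on all of $J$ with probability at most $p^{|J|}$. Expanding $\prod_{a\in J}(1+(e^u-1)\omega_a)$ therefore gives
\begin{equation}\label{eq:mgf}
\E\, e^{u\,\omega(J)}\le(1-p+pe^u)^{|J|}\qquad(u\ge0).
\end{equation}
Define
\[
\xi_a=\theta\,(\omega_a-p-\theta/4).
\]
Hoeffding's bound $1-p+pe^\theta\le e^{p\theta+\theta^2/8}$ and \eqref{eq:mgf} yield
\begin{equation}\label{eq:xi}
\E\, e^{\xi(J)}\le e^{-\theta^2|J|/8}.
\end{equation}

We say that a matrix $M$ with rows indexed by $R\subset[m]$ \emph{tolerates} $\omega$ if every $x$ in its column space satisfies
\[
\sum_{i\in R}\big(\omega_{i,+}(x_i)_++\omega_{i,-}(x_i)_-\big)\le\Big(\frac12-\frac\theta8\Big)\|x\|_1 .
\]
Let $y'$ have the same signs as $y_R$. The quantity $|y'_i-x_i|-|y'_i|$ equals $|x_i|$ unless $x_iy_i'>0$, and it is always at least $-|x_i|$. So tolerance implies
\begin{equation}\label{eq:margin}
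\|y'-x\|_1\ge\|y'\|_1+\tfrac\theta4\|x\|_1\quad\text{for all $x$ in the column space of $M$.}
\end{equation}

The first lemma is a known approximate form of the scaling theorems of \citet{Barthe} and \citet{Forster}; see also \citet{HM}. Repeatedly lowering the weight of a row with large leverage is an idea of \citet{CLM}. We include a proof for completeness.

\begin{lemma}\label{lem:weights}
Let $M\ne0$ and $0<\kappa'\le\kappa(M)$. There is a positive diagonal $D$ with $\tau(DM)\le2/\kappa'$. For rational data it can be found in polynomial time.
\end{lemma}
\begin{proof}
We may assume that $M$ has full column rank. Start from $D=\mathtt I$. While some row of $DM$ has leverage above $2/\kappa'$, halve its weight.

Put $g=\det(M^TD^2M)$, with initial value $g_0$. Halving a row of leverage $\ell$ multiplies $g$ by $1-3\ell/4$. After $H$ steps, therefore, $g\le g_0e^{-3H/(2\kappa')}$.

Suppose that row $i$ has been halved $h_i$ times. Choose a basis $B$ of rows greedily, in increasing order of $h_i$. For each $j\ge1$,
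\[
\#\{i\in B:h_i\ge j\}=\rank M-\rank M_{\{i:h_i<j\}}\le\#\{i:h_i\ge j\}/\kappa' .
\]
Summing over $j$ gives $\sum_{i\in B}h_i\le H/\kappa'$. By the Cauchy--Binet formula, $g\ge g_*4^{-H/\kappa'}$, where $g_*$ is the smallest square of a nonzero maximal minor of $M$. Since $\frac32-\log4>\frac19$, we get $H\le9\kappa'\log(g_0/g_*)$. For rational data this bound is polynomial in the input length.
\end{proof}

\subsection{Critical Lemmas}
The next lemma replaces a dependent vector by an independent one. Its proof tensorizes a signed one-dimensional operator and applies Parseval's identity. This device was used by \citet{Friedgut} for intersecting families, and we recall it also from an argument of C.~Li on spread measures. A comparison for spread sets that loses a constant factor follows from \citet{PP}, but such a loss would force $p$ to be small. Stochastic dominance created by added noise was studied in one dimension by \citet{PST}.

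A standard logistic variable has the law of $\log(u/(1-u))$, with $u$ uniform on $(0,1)$.

\begin{lemma}\label{lem:logistic}
Let $\xi$ be a random vector in $\R^q$ that takes finitely many values, with $\E e^{\xi(J)}\le1$ for every $J\subset[q]$. Let $Y$ be an independent vector of i.i.d.\ standard logistic variables. Then
\[
\Pr(Y+\xi\in\mathcal U)\le\Pr(Y\in\mathcal U)
\]
for every coordinatewise increasing Borel set $\mathcal U$. Consequently, $\E F(\xi)\le\E F(Y)$ for every nonnegative, convex, coordinatewise nondecreasing $F$.
\end{lemma}
\begin{proof}
\emph{One coordinate.} For $c\in\R$, put $a=e^{-c}$, $w(u)=1-u+au$ and $M_c(u)=au/w(u)$. The map $M_c$ is an increasing bijection of $(0,1)$ with derivative $a/w^2$. In the variable $\log(u/(1-u))$, it is translation by $-c$. For $f\in L^2(0,1)$, put $h(u)=\int_0^{M_c(u)}f$ and
\begin{equation}\label{eq:K}
(K_cf)(u)=\frac{(wh)'(u)}a=\frac{f(M_c(u))}{w(u)}+\frac{a-1}{a}\int_0^{M_c(u)}f .
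\end{equation}
If $f=1$, then $wh=au$, so $K_c1=1$. In general $\int K_cf=w(1)h(1)/a=\int f$.

Suppose that $\int f=0$, so that $h(0)=h(1)=0$. Since $w'$ is constant, we have $((wh)')^2=w^2(h')^2+w'\,(wh^2)'$, and the last term integrates to zero. Hence
\[
\|K_cf\|_2^2=\frac1{a^2}\int w^2(h')^2=\frac1a\int f(M_c)^2M_c'=e^{c}\|f\|_2^2 .
\]

\emph{Many coordinates.} For $x\in\R^q$, let $K_x=K_{x_1}\otimes\dots\otimes K_{x_q}$, and let $M_x$ act coordinatewise. The space $L^2((0,1)^q)$ is the orthogonal sum of the spaces $\mathcal H_J$, where $\mathcal H_J$ is the tensor product of the mean-zero functions in the coordinates of $J$ and the constants in the others. The operator $K_x$ maps $\mathcal H_J$ into itself and multiplies squared norms there by $e^{x(J)}$. Writing $f=\sum_Jf_J$, we obtain
\[
\int K_xf=\int f,\qquad
\E\|K_\xi f\|_2^2=\sum_J\E e^{\xi(J)}\,\|f_J\|_2^2\le\|f\|_2^2 .
\]

Let $f$ be the indicator of an increasing set $\mathcal V\subset(0,1)^q$ of measure $v$. By \eqref{eq:K}, the value $(K_xf)(u)$ is a linear expression in the values of $f$ at points that are coordinatewise at most $M_x(u)$. It therefore vanishes unless $M_x(u)\in\mathcal V$. With $u$ uniform and independent of $\xi$, the Cauchy--Schwarz inequality gives
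\[
v^2=\big(\E\,(K_\xi f)(u)\big)^2\le\Pr\big(M_\xi(u)\in\mathcal V\big)\cdot v .
\]
In logistic coordinates, this says that $\Pr(Y-\xi\in\mathcal U)\ge\Pr(Y\in\mathcal U)$ for every increasing $\mathcal U$. Apply it to the increasing set $-\mathcal U^c$ and use the symmetry of $Y$ to get the first claim. Since $\E Y=0$, Jensen's inequality then gives $\E F(\xi)\le\E F(\xi+Y)\le\E F(Y)$.
\end{proof}

With independence restored, we can follow the contraction and projection argument of \citet{Tal} and \citet{CP}.

\begin{lemma}\label{lem:tolerate}
Let $M\neq0$ have rows indexed by $R\subset[m]$, and put $\tau=\tau(M)$. Let $\omega$ have any distribution under which $\E e^{\xi(J)}\le1$ for all $J\subset R\times\{+,-\}$. Then $M$ fails to tolerate $\omega$ with probability at most $2m\exp(-\theta^4/(2048\tau))$.
\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projector onto the column space of $M$, and let $\mathcal X=\{x:Px=x,\ \|x\|_1\le1\}$. The function
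\[
G(\xi)=\sup_{x\in\mathcal X}\ \sum_{i\in R}\big(\xi_{i,+}(x_i)_++\xi_{i,-}(x_i)_-\big)
\]
is convex and nondecreasing. Since $\frac12-\frac\theta8=p+\frac{3\theta}8$, failure of tolerance implies $G(\xi)>\theta^2/8$.

Put $u=\theta^2/(128\tau)$. Lemma~\ref{lem:logistic} gives $\E e^{uG(\xi)}\le\E e^{uG(Y)}$. We bound $G(Y)$ by the sum of two suprema, one for the positive parts and one for the negative parts. They have the same law because $\mathcal X=-\mathcal X$. Let $Y'\in\R^R$ be i.i.d.\ logistic. By the Cauchy--Schwarz inequality, and then by (F1) conditionally on the $|Y'_i|$,
\[
\E e^{uG(Y)}\le\E\exp\Big(2u\sup_{x\in\mathcal X}\sum_iY_i'(x_i)_+\Big)
\le\E\exp\Big(2u\sup_{x\in\mathcal X}\langle Y',x\rangle\Big)\le\E e^{2u\|PY'\|_\infty}.
\]
For $|z|\le\frac14$, the logistic moment generating function satisfies
\[
\frac{\pi z}{\sin\pi z}=\prod_{j\ge1}\Big(1-\frac{z^2}{j^2}\Big)^{-1}\le\exp\Big(\frac{\pi^2z^2}{6(1-z^2)}\Big)\le e^{2z^2}.
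\]
We have $|2uP_{ij}|\le2u\tau\le\frac14$ and $\sum_jP_{ij}^2=P_{ii}\le\tau$. Summing over the rows of $P$ and the two signs gives $\E e^{2u\|PY'\|_\infty}\le2me^{8u^2\tau}$. By Markov's inequality, the failure probability is at most $2m\exp(8u^2\tau-u\theta^2/8)$, which is the stated bound.
\end{proof}

We next check that Step 2 behaves well, even when a few prescribed rows are excluded.

\begin{lemma}\label{lem:sample}
In Step 2, either $\rank A_R=0$ or $\kappa(A_R)\ge\kappa_0$. Moreover, let $T\subset[m]$ be fixed with $|T|\le t$. Conditionally on $Q\cap T=\emptyset$, the round is discarded with probability at most $\frac12$.
\end{lemma}
\begin{proof}
For $F\subset R$, comparing $R$ with $R\setminus F$ gives $|F|\ge\kappa_0(\rank A_R-\rank A_{R\setminus F})$. This proves the first claim. Comparing $R$ with $Q$ gives
\begin{equation}\label{eq:QR}
|Q\setminus R|\le\kappa_0k .
\end{equation}

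Under the conditioning, we may write $Q=Q'\setminus T$, where $Q'$ is an unconditioned sample. Put $\kappa=\kappa(A)$. By Lemma~\ref{lem:weights}, the column space of some row rescaling of $A$ has an orthonormal basis matrix whose rows $u_i\in\R^r$ satisfy $\|u_i\|_2^2\le2/\kappa$. These rows have the same linear dependences, as sets, as the rows of $A$. Consider the two events
\[
\sum_{i\in Q'}u_iu_i^T\succeq\frac\gamma2\,\mathtt I,\qquad|Q'\cap T|\le4\gamma t .
\]
By (F2), the first fails with probability at most $re^{-\gamma\kappa/16}\le me^{-\kappa_0/2}\le\frac14$. By Markov's inequality, the second fails with probability at most $\frac14$.

Suppose that both hold. The orthogonal complement of $\{u_i:i\in R\}$ has dimension $k$. Taking the trace of the first inequality on this space gives $\gamma k/2\le2|Q'\setminus R|/\kappa$. Since $\gamma\kappa\ge8\kappa_0$, we obtain from \eqref{eq:QR} that
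\[
2\kappa_0k\le|Q'\setminus R|\le|Q\setminus R|+|Q'\cap T|\le\kappa_0k+4\gamma t .
\]
So $k\le4\gamma t/\kappa_0$, and the round is kept.
\end{proof}

\subsection{Existence of a Good Round}
Call $Q$ \emph{good} for $\omega$ if the round is kept and $DA_R$ tolerates $\omega$. Let $g(\omega)$ be the probability, over $Q$ alone, that $Q$ is good for $\omega$. The choice of a maximizing set in the next proof adapts a standard way of passing to a dense or spread distribution \citep{GLMWZ,ALWZ}.

\begin{lemma}\label{lem:good}
$\Pr\big(g(\omega)<\frac14e^{-2\gamma t}\big)\le e^{-s}$.
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the event in question, and suppose that $\Pr(\mathcal B)>e^{-s}$. Choose $J\subset[m]\times\{+,-\}$ to maximize
\[
\Psi(J)=\E\big[e^{\xi(J)}\mid\mathcal B\big].
\]
By \eqref{eq:xi}, we have $1=\Psi(\emptyset)\le\Psi(J)\le e^{s-\theta^2|J|/8}$. So $|J|\le t$. Let $T$ be the set of rows that occur in $J$; then $|T|\le t$.

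Define a probability measure, supported on $\mathcal B$, by
\[
\nu(\omega)=\Pr(\omega\mid\mathcal B)\,e^{\xi(J)}/\Psi(J).
\]
If $J'$ is disjoint from $J$, then maximality gives
\[
\E_\nu e^{\xi(J')}=\Psi(J\cup J')/\Psi(J)\le1 .
\]

Now fix any $Q$ that avoids $T$ and is not discarded. Then $R$ avoids $T$, and $R$ and $D$ do not depend on $\omega$. If $\rank A_R=0$, tolerance is trivial. Otherwise Lemma~\ref{lem:tolerate} applies to $\nu$ and $DA_R$, with $\tau\le2/\kappa_0$. It shows that tolerance fails with $\nu$-probability at most $2m^{-3}\le\frac12$.

Averaging over $Q$ and using Lemma~\ref{lem:sample}, we find
\[
\E_\nu\, g(\omega)\ \ge\ (1-\gamma)^{|T|}\cdot\frac12\cdot\frac12\ \ge\ \frac14e^{-2\gamma t},
\]
where the last step uses $\gamma\le\frac12$. This is impossible, because $\nu$ is supported on $\mathcal B$.
\end{proof}

Given $\omega$, the $N$ rounds are independent. Hence
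\begin{equation}\label{eq:nogood}
\Pr(\text{no round is good for }\omega)\le e^{-s}+\exp\big(-\tfrac N4e^{-2\gamma t}\big)\le2e^{-s}=\delta/n .
\end{equation}

\subsection{Selection of the True Column}
The counting argument below is the random contraction method of \citet{KS}, applied to subspaces.

\begin{lemma}\label{lem:select}
With probability at least $1-e^{-(1-\eta)\beta\Delta(A)}$,
\begin{equation}\label{eq:majority}
\#\{i:y_iv_i>0\}<\tfrac12\|v\|_0\qquad\text{for all }v\in W\setminus\{0\}.
\end{equation}
\end{lemma}
\begin{proof}
Write $\kappa=\kappa(A)$ and $\Delta=\Delta(A)$. The inequality depends on $v$ only through its sign vector in $\{-1,0,1\}^m$. For a fixed sign vector with $w$ nonzero entries, \eqref{eq:mgf} with $e^u=(1-p)/p$ bounds the failure probability by
\[
\big(e^{-u/2}(1-p+pe^u)\big)^w=e^{-\beta w}.
\]
It remains to count the sign vectors.

Let $f(m,a)$ be the largest number of sign vectors of a subspace of $\R^m$ of dimension at most $a$. By convexity, a sign vector on the first $m-1$ coordinates that has more than one extension also has the extension $0$. Hence $f(m,a)\le f(m-1,a)+2f(m-1,a-1)$. As $f(0,a)=f(m,0)=1$, induction gives $f(m,a)\le(2m+1)^a$.

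Fix $w\ge\Delta\ge\kappa$ and put $a=\lceil w/\kappa\rceil\le2w/\kappa$. Start from $W$. While the current subspace has dimension $j>a$, choose uniformly a coordinate on which it is not identically zero, and pass to the vectors that vanish there. There are at least $j\kappa$ choices. A fixed $v\in W$ with $\|v\|_0=w$ therefore survives with probability at least
\[
\prod_{a<j\le r}\Big(1-\frac aj\Big)\ge m^{-a}.
\]
Choose one representative for each sign vector of weight $w$. At most $(2m+1)^a$ representatives survive together, so their total number is at most $(m(2m+1))^a\le m^{4a}\le m^{8w/\kappa}$.

The union bound now gives a failure probability of at most
\[
\sum_{w=\Delta}^me^{-(\beta-8\log m/\kappa)w}\le m\,e^{-(\beta-8\log m/\kappa)\Delta}\le e^{-(1-\eta)\beta\Delta},
\]
where the last step uses $\Delta\ge\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Suppose that \eqref{eq:majority} holds for our column and that some round is good. In that round, \eqref{eq:margin} with $y'=Dy_R$ shows that Step 3 returns $\hat x=x^*_R$.

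Applying \eqref{eq:majority} to $v$ and $-v$ shows that every nonzero $v\in W$ is nonzero at some $i$ with $y_i=0$. So the uncorrupted rows of $A$ have rank $r$, and some set $K$ of $k$ such rows satisfies $\rank A_{R\cup K}=r$. For this $K$, Step 4 adds $x^*$ to the list. By \eqref{eq:majority}, $x^*$ beats every other vector of $W$, and hence none of them beats $x^*$. The scan therefore returns $x^*$.

The probability bound follows from \eqref{eq:nogood}, Lemma~\ref{lem:select} and a union bound over the $n$ columns.

Steps 2 and 3 take polynomial time per column, by (F3), Lemma~\ref{lem:weights} and linear programming. Step 4 examines at most $m^k\le e^{4\gamma t\log m/\kappa_0}\le e^{\gamma t}$ sets. Finally, $Ne^{\gamma t}=O\big(s\,(2n/\delta)^{24\gamma/\theta^2}\big)$, which gives the running time.
\end{proof}

\subsection{The Matching Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
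Choose $v\in W$ with $\|v\|_0=\Delta=\Delta(A)$. Let column $j$ of $L_0$ be $\sigma_jv$, where the $\sigma_j$ are independent random signs. For $i$ in the support of $v$, put
\[
[X]_{ij}=\sigma_jv_i\,\zeta_{ij}h_{ij}.
\]
Here $\zeta_{ij}=-1$ with probability $p$, and $\zeta_{ij}=1$ otherwise. Similarly, $h_{ij}=2$ with probability $p/(1-p)$, and $h_{ij}=1$ otherwise. All these variables are independent.

Given $L_0$, the errors $\sigma_jv_i(\zeta_{ij}h_{ij}-1)$ are independent, and each takes each sign with probability $p$. Taking $h_{ij}=1$ instead gives density $p$ and fixed signs. In the remaining rows, add independent errors of magnitude $1$ from the corresponding model, with a law that does not depend on $\sigma$.

The only information about $\sigma_j$ consists of the $\Delta$ signs $\sigma_j\zeta_{ij}$. The least possible error probability in guessing $\sigma_j$ is
\[
q=\frac12\sum_{l=0}^\Delta\binom\Delta l\min\big\{p^l(1-p)^{\Delta-l},\,p^{\Delta-l}(1-p)^l\big\}
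\ \ge\ \frac{\sqrt p}{2(\Delta+1)}\,e^{-\beta\Delta},
\]
as the term $l=\lceil\Delta/2\rceil$ shows. Also $2(\Delta+1)\le m^3\le e^{\eta\beta\Delta}$ by \eqref{eq:chain}.

The posterior law of $\sigma$ is a product over the columns. So any estimator succeeds with probability at most $(1-q)^n\le e^{-nq}$, on average over $\sigma$. Some fixed $\sigma$ does no better than this average.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{A Single Program Cannot Avoid $\log n$}
\begin{proposition}\label{prop:fail}
Let $r$ divide $m$ and $n$, and suppose that $np^{m/r}\ge r^2$. Let $S_0$ have i.i.d.\ entries, equal to $+1$ and to $-1$ with probability $p$ each, and to $0$ otherwise. There are a dictionary $A\in\R^{m\times r}$ in general position with $\mu_1(A)\le2$, and a matrix $L_0$ with columns in $W$, such that the following holds with probability at least $1-re^{-r}$. For every $\lambda>0$ and every positive diagonal $D$, no solution of \eqref{eq:lrr} has $AZ=L_0$.
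\end{proposition}
\begin{proof}
Split $[m]$ into $r$ blocks of equal size. The matrix of block indicators has $\mu_1=1$. Perturb its entries by at most $\alpha<1/(m+1)$ to obtain $A$ in general position with $\mu_1(A)\le2$. Let $L_0$ consist of $n/r$ copies of each column $a_l$ of $A$.

With probability at least $1-r\exp(-np^{m/r}/r)\ge1-re^{-r}$, every $a_l$ has a copy whose error equals $-1$ on the whole of block $l$. Assume that this holds.

Given $D$, choose $l$ so that block $l$ contains the largest weight $d_{\max}$, and let $j$ be such a copy of $a_l$. If $AZ=L_0$, replace column $j$ of $Z$ by zero. This does not increase $\|Z\|_*$, and it adds $a_l$ to column $j$ of $S$. The term $\|DS\|_1$ falls by at least $(1-\alpha)d_{\max}$ on block $l$, and rises by at most $m\alpha d_{\max}$ elsewhere. So the objective strictly decreases.
\end{proof}

For instance, fix $p$ and let $\log n\asymp\sqrt m$. Program \eqref{eq:lrr} can then fail at rank of order $\sqrt m$, even if $D$ and $\lambda$ are chosen after seeing the data. By \eqref{eq:generic}, Algorithm~\ref{alg} succeeds on the same family of dictionaries up to rank of order $m/\log m$.

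\subsection{The Choice of $\lambda$}
The theorem of \citet{LiuLi} is stated with $\lambda=1/\sqrt{\max(m,n)}$, and this value is not always large enough. Let $n>m$ and $A=\mathbf 1/\sqrt m$, and let $L_0$ have one column equal to $\mathbf 1$ and all others zero. The true pair has objective $\sqrt m+\lambda\|S_0\|_1$. The feasible pair $(0,X)$ has objective at most $m/\sqrt n+\lambda\|S_0\|_1$, which is smaller.

Their proof in fact uses a value of $\lambda$ that depends on $A$ and $L_0$, and simplifies it afterwards. Their estimates give $\|(A^T)^+UV^T\|_\infty\le\epsilon^2\lambda/c_a$ for that value, so it lies in the range of Theorem~\ref{thm:single}.

\section{Conclusion and Future Work}\label{sec:con}
Exact recovery with a given dictionary needs no coherence assumption. If the strength is at least a multiple of $\log m$, then the distance sets the recovery threshold, and a polynomial-time algorithm attains it. Three questions remain.
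\begin{itemize}
\item[$\diamond$] We do not know whether every dictionary in general position can be handled in polynomial time at rank proportional to $m$. We also do not know whether the factor $\theta^{-4}$ in $\kappa_0$ can be lowered to $\theta^{-2}$.
\item[$\diamond$] Our results concern exact data. Strength and distance do not measure conditioning, so a theory for dense noise will need quantitative versions of them.
\item[$\diamond$] As in the theorem of \citet{LiuLi}, the dictionary is given in advance. Learning it from $X$ is a separate problem.
\end{itemize}

\appendix
\section{Proof of Theorem~\ref{thm:single}}\label{app:single}
Put $B=DA$ and $Z_0=A^+L_0$. By \eqref{eq:xi} and Lemma~\ref{lem:tolerate}, $B$ tolerates the patterns of all $n$ columns with the stated probability. Assume that it does.

Every feasible pair has the form $(Z_0+E,\,S_0-AE)$. The columns of $U$ lie in the row space of $A$, which is also that of $B$. So $UV^T=B^T(B^T)^+UV^T$. Since $UV^T$ is a subgradient of the nuclear norm at $Z_0$,
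\[
\|Z_0+E\|_*-\|Z_0\|_*\ge\langle(B^T)^+UV^T,BE\rangle\ge-\|(B^T)^+UV^T\|_\infty\|BE\|_1 .
\]
By \eqref{eq:margin}, we also have $\|DS_0-BE\|_1-\|DS_0\|_1\ge\frac\theta4\|BE\|_1$. For the stated $\lambda$, the objective therefore increases strictly unless $BE=0$.

If $BE=0$, then $Z_0^TE=0$, and so $(Z_0+E)^T(Z_0+E)=Z_0^TZ_0+E^TE$. No singular value decreases, and at least one increases unless $E=0$. This proves uniqueness.

Finally, $\|(B^T)^+UV^T\|_\infty\le\|B^+\|$, and the last claim of the theorem is Lemma~\ref{lem:weights}. \qed

\end{document}
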